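\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Chromatic Sketches Are Optimal for Sparse Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse, high-dimensional data is commonly compressed by truncating the vocabulary, by hashing, or by coloring the feature co-occurrence graph. We prove that, for worst-case linear prediction, these three operations together are as strong as every linear embedding. Given a graph on $D$ features, consider the least dimension of a linear sketch on which every $\ell_1$-bounded linear model can be reproduced, to small constant error, on every clique. Up to factors polylogarithmic in $D$, this dimension equals the minimum over colorings of the sum of the squared clique numbers of the color classes. A similar formula holds for every family of real vectors closed under deleting features. The proof rounds an arbitrary low-rank matrix to a coloring that matches its accuracy on all inputs at once. The lower bound extends to linear classifiers and to feature crosses of bounded order. For $\ell_2$-bounded models on binary data, in contrast, a single color is always near-optimal.
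\end{abstract}

\section{Introduction}

A sparse dataset may have tens of millions of features, of which a few dozen are active in any example. Before learning, such data is usually passed through a linear map of much lower dimension: a hash, a truncated vocabulary, or a table of embeddings that are summed. Feinberg and Bailis \cite{cl} asked whether such a reduction can exploit more structure than the hashing trick does. Their method, Chromatic Learning (CL), properly colors the graph of feature co-occurrences and gives each color a small block of coordinates. This leaves open whether coloring is the right way to use the graph. A trained embedding can place every feature in any direction, and might exploit structure that no coloring sees.

In this work, we show that it cannot, beyond logarithmic factors. Let $G$ be a graph on $D$ features, and let $\omega(S)$ be the size of the largest clique inside $S$. Define the \emph{quadratic chromatic number}
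\[
\chi_2(G)=\min_{S_1\sqcup\dots\sqcup S_m=[D]}\ \sum_{a=1}^m\omega(S_a)^2 .
\]
Let $d(G)$ be the least dimension of a linear sketch that reproduces every linear model $w$, to within $\norm{w}_1/5$, on every example whose features pairwise co-occur in $G$. We prove that for \emph{every} graph,
\[
\frac{\chi_2(G)}{C\log^2D}\ \le\ d(G)\ \le\ C\,\chi_2(G)\log D ,
\]
where $C$ is a universal constant. The upper bound comes from coloring the features and then hashing within each color. Hashing alone uses one color and pays $\omega(G)^2$. CL uses a proper coloring and pays $\chi(G)$. Each is optimal on some graphs, and on others an intermediate coloring is polynomially better than both.

Our main tool is a rounding theorem (Thm.~\ref{thm:round}). It turns any $d$-dimensional sketch with a linear readout into a coloring of cost $O(d\log^2D)$, without looking at the data. From it we obtain the optimal dimension for every family of real-valued examples in which features may go missing, at every accuracy (Thm.~\ref{thm:main}). In geometric terms, this determines the Gelfand widths in $\ell_\infty$ of all unconditional convex bodies, up to a constant in the error and logarithms in the dimension. To our knowledge, earlier results of this kind treat only particular families, such as all vectors of a given sparsity \cite{gkp}.

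We also settle the ridge case for binary data, where coloring turns out to give no polynomial gain (Thm.~\ref{thm:ridge}), and extend the lower bound to several non-linear architectures (Thm.~\ref{thm:nonlinear}).

\section{Related Work}

Our results connect hashing, feature bundling, and the theory of linear readout. We review these in turn.

\subsection{Hashing Trick}

The hashing trick (HT) sums features into random buckets \cite{ht}. Its accuracy on a fixed input is governed by $\norm{x}_\infty/\norm{x}_2$ \cite{fkl}. Repeating the hash, as in the Count-Min sketch \cite{cm}, yields an incoherent matrix, from which every coordinate of every input can be read. Nelson, Nguyen and Woodruff \cite{nnw} show that incoherent matrices are essentially the only deterministic way to do this with error $\epsilon\norm{x}_1$. We use this standard construction inside each color.

\subsection{Exclusive Feature Bundling}

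Merging columns with disjoint supports goes back to sparse Jacobian estimation \cite{cpr}. LightGBM \cite{lgbm} uses it to speed up tree training, and CL \cite{cl} uses it as a representation for other learners. These works show that a coloring gives a compact representation. We prove a converse.

Such a converse is not automatic. Join two vectors of $\{\pm1\}^n$ when they are orthogonal, with $4\mid n$. The normalized vectors form an $n$-dimensional sketch that preserves the norm of every input supported on a clique, yet the chromatic number is exponential in $n$ \cite{fr}.

\subsection{Linear Readout and Widths}

The closest result is due to Garg, Kleinberg and Peng \cite{gkp}. For the family of all $\eta$-sparse vectors, with $D$ large and constant error, they show that linear readout needs dimension $\Omega(\eta^2\log(D/\eta)/\log\eta)$ and that $O(\eta^2\log D)$ suffices. They also treat threshold readouts. For that family their logarithms are sharper than ours. Their proof combines Alon's rank bound for perturbed identity matrices \cite{alon} with Tur\'an's theorem to find one row with many large entries. Lemma~\ref{lem:row} is a multiscale relative of that step. Our new step is to use the level sets of such rows as color classes. Uselis, Dittadi and Oh \cite{udo} show that linear probes for $\eta$ categorical variables need dimension at least $\eta$.

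Structured supports have been studied with non-linear decoders \cite{model} and through the Gelfand widths of mixed-norm balls \cite{du}. Malykhin and Ryutin \cite{mr} give conditions under which an unconditional set has no good low-dimensional approximation. These works do not give a formula for arbitrary structure.

\section{Chromatic Sketches}

Let $V=[D]$ with $D\ge2$. Throughout, $C$ denotes a universal constant that may change between uses. Write $x_S$ for $x$ with all coordinates outside $S$ set to zero. A \emph{data family} is a nonempty bounded set $X\subset\R^D$ such that $x\in X$ implies $x_S\in X$ for all $S$.

A sketch $A\in\R^{d\times D}$ is \emph{$(p,\epsilon)$-accurate} on $X$ if every model $w\in\R^D$ has a counterpart $\theta\in\R^d$ with
\[
|\inner{w,x}-\inner{\theta,Ax}|\le\epsilon\norm{w}_p\qquad\text{for all }x\in X .
\]
The weights $\theta$ may depend on $w$ in any way, as they do when a model is retrained. Let $d_\epsilon(X)$ be the least dimension of a $(1,\epsilon)$-accurate sketch.

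We use the following form of the Hahn--Banach theorem. For a symmetric convex body $K$, a matrix $L$ and a vector $w$,
\begin{equation}\label{eq:dual}
\min_\theta\max_{y\in K}|\inner{w-L^\top\theta,y}|=\max_{y\in K\cap\ker L}\inner{w,y}.
\end{equation}

\subsection{Chromatic Representation}

A \emph{plan} partitions $V$ into dropped features $V_0$, kept features $V_1$, and colors $S_1,\dots,S_m$, and gives each color an integer budget $b_a\ge1$. Its \emph{cost} is $|V_1|+\sum_ab_a$. The \emph{load} of an example is the vector
\[
\ell(x)=\Big(\big(|x_v|\big)_{v\in V_0},\ \big(\norm{x_{S_a}}_1/\sqrt{b_a}\big)_{a\in[m]}\Big).
\]
The \emph{chromatic sketch} of a plan ignores $V_0$, copies $V_1$, and applies a separate random matrix $\Phi_a$ to the features of each color.

\begin{lemma}\label{lem:upper}
A plan of cost $Q$ has a chromatic sketch $A$ of dimension at most $CQ\log D$ with the following property. For every $w$ there is a $\theta$ such that
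\[
|\inner{w,x}-\inner{\theta,Ax}|\le\norm{w}_p\norm{\ell(x)}_q
\]
for all $x\in\R^D$ and all $p\in[1,2]$, where $1/p+1/q=1$. If only $p=1$ is required, each $\Phi_a$ can be a stack of hash tables and $\theta$ can be linear in $w$.
\end{lemma}

\begin{proof}
We begin with $p=1$. Let $r=\lceil\sqrt{b_a}\rceil$ and $t=\lceil18r\ln D\rceil$. Hash $S_a$ independently into $t$ tables of $2r$ buckets, and let $\Phi_a$ be the resulting $0/1$ matrix. It has $O(b_a\log D)$ rows. By the Chernoff bound, two features collide in more than $t/r$ tables with probability at most $e^{-t/(6r)}\le D^{-3}$. So with probability at least $1-1/D$, every $\Phi_a^\top\Phi_a/t$ has unit diagonal and off-diagonal entries in $[0,b_a^{-1/2}]$. Then $\theta_a=\Phi_aw_{S_a}/t$ satisfies
\begin{equation}\label{eq:block}
\norm{w_{S_a}-\Phi_a^\top\theta_a}_\infty\le\norm{w_{S_a}}_p/\sqrt{b_a}
\end{equation}
with $p=1$.

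For general $p$ we use the theorem of Kashin, Garnaev and Gluskin \cite{kashin,gg}. For all $N,b\ge1$ there is a matrix with $N$ columns and at most $Cb\log(2N)$ rows whose kernel vectors all satisfy $\norm{h}_2\le\norm{h}_1/\sqrt b$; a Gaussian matrix works with high probability. Take $\Phi_a$ to be such a matrix. Applying \eqref{eq:dual} to the $\ell_1$ ball gives \eqref{eq:block} for $p=2$, and hence for all $p\le2$.

In both cases, give the kept features their original weights. The error is at most
\[
\sum_{v\in V_0}|w_v||x_v|+\sum_a\norm{w_{S_a}}_p\,\norm{x_{S_a}}_1/\sqrt{b_a},
\]
and H\"older's inequality finishes the proof.
\end{proof}

When the coloring is proper, block $a$ holds a short code for the one active feature of color $a$. This is the representation of CL with one embedding per color.

\subsection{Rounding a Sketch to a Coloring}

Suppose a sketch $A$ is read out by a matrix $B$, so that $M=BA$ approximates the identity on the data. A large entry $M_{uv}$ means that feature $v$ disturbs the readout of $u$. Features that all disturb the same readout cannot be active together in large numbers, so they form a good color. We first show that low rank forces a large set of this kind.

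\begin{lemma}\label{lem:row}
Let $M$ have rank at most $d$, where $d\ge1$, and put $\Lambda=1+\ln(16d)$. Let $U$ be a set of $N\ge2d$ indices with $|M_{uu}|\ge1/2$. For at least a $1/(8d)$ fraction of $u\in U$, there is an integer $1\le b\le16d$ such that
\[
S(u,b)=\big\{v\in U\setminus\{u\}:|M_{uv}|\ge1/(2\sqrt b)\big\}
\]
has at least $bN/(16d\Lambda)$ elements.
\end{lemma}

\begin{proof}
Put $f_{uv}=\min(4M_{uv}^2,1)$ for $u\ne v$, and $f_{uu}=0$. We claim that every $R\subset U$ satisfies
\begin{equation}\label{eq:rank}
|R|-d\le\sum_{u,v\in R}f_{uv}.
\end{equation}
For each ordered pair $(u,v)$ in $R$ with $f_{uv}=1$, delete $u$, and call the remaining set $R'$. Divide each row of the principal submatrix on $R'$ by its diagonal entry. This gives a matrix $I+F$ of rank at most $d$ with $F_{uv}^2\le f_{uv}<1$. The kernel of $I+F$ has dimension at least $|R'|-d$, and $F$ acts on it as minus the identity. Hence $\sum_{u,v\in R'}F_{uv}^2\ge|R'|-d$. The pairs with $f_{uv}=1$ contribute at least a further $|R|-|R'|$, which proves \eqref{eq:rank}.

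Now put each index in $R$ independently with probability $2d/N$. Taking expectations in \eqref{eq:rank} gives $d\le(2d/N)^2\sum_{u,v\in U}f_{uv}$. So the row sums $\sum_{v\in U}f_{uv}$ average at least $N/(4d)$. Each is at most $N$, so at least a $1/(8d)$ fraction of them are at least $N/(8d)$.

Fix such a row $u$ and let $\beta=\max_{1\le b\le16d}|S(u,b)|/b$. If $f_{uv}\ge t>0$, then $v\in S(u,\lceil1/t\rceil)$. Therefore
\[
\frac N{8d}\le\int_0^1|\{v\in U:f_{uv}\ge t\}|\,dt
\le\frac N{16d}+\int_{1/(16d)}^1\beta\lceil1/t\rceil\,dt
\le\frac N{16d}+\beta\Lambda .
\]
Thus $\beta\ge N/(16d\Lambda)$.
\end{proof}

We remove these sets one at a time, as in greedy set cover \cite{chvatal}. The resulting plan depends on $M$ alone, and its load is controlled by the error of $M$ on every input.

\begin{theorem}\label{thm:round}
For every $M\in\R^{D\times D}$ of rank $d$, there is a plan of cost at most $Cd\log^2D$ such that, for all $x\in\R^D$ and all $q\in[1,\infty]$,
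\[
\norm{\ell(x)}_q\le4\max_{S\subset V}\norm{(M-I)x_S}_q .
\]
\end{theorem}

\begin{proof}
If $d=0$, drop every feature. Otherwise let $V_0=\{u:|M_{uu}|<1/2\}$ and $U=V\setminus V_0$. While $|U|\ge2d$, take $u$ and $b$ from Lemma~\ref{lem:row}, create the color $S_a=S(u,b)$ with budget $b_a=b$ and \emph{center} $c_a=u$, and remove $S_a$ from $U$. Keep the fewer than $2d$ features that remain. By construction, $c_a\notin V_0\cup S_a$ and
\begin{equation}\label{eq:center}
|M_{c_av}|\ge\frac1{2\sqrt{b_a}}\qquad\text{for all }v\in S_a .
\end{equation}

We first bound the cost. If $U$ had $N_a$ elements when $S_a$ was created, then
\[
b_a\le16d\Lambda\,\frac{|S_a|}{N_a}\le16d\Lambda\sum_{j=N_a-|S_a|+1}^{N_a}\frac1j .
\]
These ranges of $j$ are disjoint. The cost is therefore at most $2d+16d\Lambda(1+\ln D)\le Cd\log^2D$.

Next we bound the load. Fix $x$ and write $Z=M-I$. Let $J$ consist of $V_0$ and the centers, and draw independent uniform signs $(\tau_u)_{u\in J}$. Define a random vector $x'$ by
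\[
x'_v=\begin{cases}
\tau_vx_v & v\in V_0,\\
\tau_{c_a}\operatorname{sign}(M_{c_av})\,|x_v| & v\in S_a,\\
0 & v\in V_1.
\end{cases}
\]
Set $y_u=\tau_u(Zx')_u$ for $u\in J$. Every outcome of $x'$ has the form $x_S-x_{S'}$, so $\norm{y}_q\le2\max_S\norm{Zx_S}_q$. In $\E y_u$, only the coordinates of $x'$ that carry the sign $\tau_u$ survive. Hence
\begin{align*}
|\E y_u|&=|Z_{uu}x_u|\ge\tfrac12|x_u| &&\text{for }u\in V_0,\\
\E y_u&=\sum_{a:\,c_a=u}\ \sum_{v\in S_a}|M_{uv}||x_v|\ge\tfrac12\sum_{a:\,c_a=u}\norm{x_{S_a}}_1/\sqrt{b_a} &&\text{for a center }u .
\end{align*}
Replacing several nonnegative coordinates by their sum does not decrease an $\ell_q$ norm. So $\norm{\ell(x)}_q\le2\norm{\E y}_q\le2\,\E\norm{y}_q$, as required.
\end{proof}

\subsection{Optimal Dimension}

Let $Q_\epsilon(X)$ be the least cost of a plan with $\norm{\ell(x)}_\infty\le\epsilon$ for all $x\in X$. This combinatorial quantity determines the optimal dimension.

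\begin{theorem}\label{thm:main}
For every data family $X\subset\R^D$ and every $\epsilon>0$,
\[
\frac{Q_{4\epsilon}(X)}{C\log^2D}\le d_\epsilon(X)\le C\,Q_\epsilon(X)\log D .
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let $A$ be $(1,\epsilon)$-accurate, and let row $u$ of $B$ be the counterpart of the model $e_u$. Then $\norm{(BA-I)x}_\infty\le\epsilon$ on $X$. Apply Thm.~\ref{thm:round} to $M=BA$ with $q=\infty$, noting that each $x_S$ lies in $X$.
\end{proof}

Suppose $X$ is the unit ball of a norm that is invariant under sign changes. Then $d_\epsilon(X)$ is also the least number of linear measurements from which an \emph{arbitrary} decoder recovers every $x\in X$ to within $\epsilon$ in $\ell_\infty$. Indeed, if $y\in X\cap\ker A$, then $y$ and $-y$ have the same sketch, so $\norm{y}_\infty\le\epsilon$ and \eqref{eq:dual} applies. This is the statement about Gelfand widths in the introduction.

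For binary data the formula simplifies. A \emph{support family} $H$ is a collection of subsets of $V$ that contains the singletons and is closed under taking subsets. We identify it with its indicator vectors. The cliques of a graph are an example. Put $\omega(S)=\max_{T\in H}|T\cap S|$ and define $\chi_2(H)$ as before.

\begin{corollary}\label{cor:graph}
For every support family $H$ and $0<\epsilon<1/4$,
\[
\frac{\chi_2(H)}{C\log^2D}\le d_\epsilon(H)\le C\epsilon^{-2}\chi_2(H)\log D .
\]
Moreover, some hashed chromatic sketch of dimension at most $C\,d_\epsilon(H)\log^3D$ is $(1,\epsilon)$-accurate.
\end{corollary}

\begin{proof}
The budgets $b_a=\lceil\epsilon^{-2}\rceil\omega(S_a)^2$ show that $Q_\epsilon\le\lceil\epsilon^{-2}\rceil\chi_2$. A plan with load at most $4\epsilon<1$ drops nothing and has $b_a\ge\omega(S_a)^2$. Making each kept feature its own color gives $\chi_2\le Q_{4\epsilon}$. Multiplying its budgets by $16$ gives $Q_\epsilon\le16Q_{4\epsilon}$. Now apply Thm.~\ref{thm:main} and Lemma~\ref{lem:upper}.
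\end{proof}

Since the plan in Thm.~\ref{thm:round} depends on neither $X$ nor $q$, it also serves other regularizers. The next statement covers every method that carries weights to the sketch by a linear map, including HT, random projections, PCA, and linear autoencoders.

\begin{corollary}\label{cor:lp}
For any $A\in\R^{d\times D}$ and $B\in\R^{D\times d}$, there is one chromatic sketch of dimension at most $Cd\log^3D$ with the following property. For every data family $X$ and $p\in[1,2]$, if $A$ is $(p,\epsilon)$-accurate on $X$ with $\theta=B^\top w$, then the chromatic sketch is $(p,4\epsilon)$-accurate on $X$.
\end{corollary}

\begin{proof}
The hypothesis says that $\norm{(BA-I)x}_q\le\epsilon$ on $X$. Apply Thm.~\ref{thm:round} and Lemma~\ref{lem:upper}.
\end{proof}

For $p=2$ and binary data we can again allow arbitrary retraining. Here it is enough to keep some features and project the rest together.

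\begin{theorem}\label{thm:ridge}
Suppose a sketch $A$ of dimension $d\ge1$ is $(2,\epsilon)$-accurate on a support family $H$, with $\epsilon\le1/4$. Then so is a chromatic sketch with at most one color and dimension at most $Cd\log D$.
\end{theorem}

\begin{proof}
If $D<2d$, keep every feature. Otherwise choose $T_1,T_2,\ldots\in H$, each as large as possible among the sets disjoint from its predecessors. Stop at the first $k$ for which their union $W$ has size $N\ge2d$. Keep $V_1=T_1\cup\dots\cup T_{k-1}$ and put $s=|T_k|$. Then $|V_1|<2d$, $\omega(V\setminus V_1)=s$, and $s\le N/k$.

Let $h$ be a vertex of the polytope $\{h\in[-1,1]^W:Ah=0\}$. At least $N-d\ge N/2$ of its coordinates are $\pm1$. Let $\theta$ be the counterpart of the model $h$, and put $r=h-A^\top\theta$. Splitting $T_i$ by the sign of $r$ shows that $\norm{r_{T_i}}_1\le2\epsilon\norm{h}_2$. Hence
\[
\norm{h}_2^2=\inner{r,h}\le2k\epsilon\norm{h}_2 ,
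\]
so $N\le8k^2\epsilon^2$. It follows that $s^2\le N^2/k^2\le8\epsilon^2(2d+s)\le16\epsilon^2d+s^2/2$, and so $s^2\le32\epsilon^2d$. The single color $V\setminus V_1$ with budget $32d$ thus has load at most $\epsilon$. Apply Lemma~\ref{lem:upper}.
\end{proof}

\section{Evaluation}

In this section, we evaluate the formula on several structures and then show that it survives some non-linearity.

\subsection{Dimensionality Reduction}

Every graph satisfies $\omega\le\chi_2\le\min(\chi,\omega^2)$. Tab.~\ref{tab:examples} shows that both upper bounds can be attained and that both can fail by a polynomial factor. In the first row the coloring must actually be known. A sketch chosen without it needs $\Omega(\eta^2)$ dimensions, even if the model is retrained afterwards (Prop.~\ref{prop:oblivious}).

\begin{table}[h]
\caption{Cost of one color, of a proper coloring, and of the best coloring, for families with at most $\eta$ active features. The last row is constructed in Appendix~\ref{sec:examples} for any fixed $\gamma>0$, with $D$ polynomial in $\eta$.}
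\label{tab:examples}
\centering
\begin{tabular}{lccc}
\toprule
family & HT ($\omega^2$) & CL ($\chi$) & optimum ($\chi_2$)\\
\midrule
$\eta$ one-hot fields & $\eta^2$ & $\eta$ & $\eta$\\
all $\eta$-sparse sets, $D\ge\eta^2\ge4$ & $\eta^2$ & $D$ & $\eta^2$\\
joins of lexicographic powers & $\eta^2$ & $\ge\eta^{10}$ & between $\eta^{3/2-\gamma}$ and $\eta^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The four benchmarks of \cite{cl} resemble the first row. Their densest examples have $327$, $85$, $75$ and $10$ nonzeros, and greedy coloring used $395$, $103$, $79$ and $22$ colors. If those examples are cliques of the training graphs, each greedy coloring is within a factor $2.2$ of $\chi_2$.

\subsection{Non-Linear Sparse Learning}

The lower bound uses only that some low-rank matrix has a large diagonal and bounded sums over examples. Classical linearization arguments produce such a matrix from several non-linear architectures. We use symmetrization with Markov's inequality, as in \cite{ns}, and Smolyak's lemma on the optimality of linear methods \cite{bakhvalov}.

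\begin{theorem}\label{thm:nonlinear}
Let $H$ be a support family, $A\in\R^{d\times D}$, and $t\ge1$. Suppose that one of the following holds for all features $u$.
\begin{enumerate}
\item[(a)] \emph{Classifiers.} There are $\theta_u,\beta_u$ with $\inner{\theta_u,A\one_T}\le\beta_u<\inner{\theta_u,A\one_{T\cup\{u\}}}$ for all $T\in H$ with $u\notin T$.
\item[(b)] \emph{Networks.} There are a matrix $W_u$ with $h$ rows and any function $F_u$ such that $|F_u(W_uAx)-x_u|\le1/4$ for all convex combinations $x$ of at most $h+2$ examples.
\item[(c)] \emph{Factorization machines.} There is a polynomial $F_u$ of degree at most $t$ with $|F_u(\rho Ax)-\rho x_u|\le1/(4t^2)$ for all examples $x$ and all $\rho\in[0,1]$.
\end{enumerate}
Then $d\ge\chi_2(H)/(C\log^2D)$. Further:
\begin{enumerate}
\item[(d)] \emph{Feature crosses.} Let $\phi:\R^D\to\R^d$ be a polynomial map of degree at most $t$. If each $u$ has a $\theta_u$ with $|\inner{\theta_u,\phi(x)}-x_u|\le1/4$ on all examples, then $d\ge\chi_2(H)/(Ct^4\log^2D)$.
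\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $M$ has rank at most $d$ and, for some $R\ge1$,
\begin{equation}\label{eq:rows}
M_{uu}\ge\tfrac12,\qquad\Big|\sum_{v\in T}M_{uv}\Big|\le R\quad\text{whenever }u\notin T\in H .
\end{equation}
The plan constructed in Thm.~\ref{thm:round} drops nothing. Split a set $T\in H$ contained in $S_a$ by the signs of row $c_a$. Then \eqref{eq:center} and \eqref{eq:rows} give $\omega(S_a)\le4R\sqrt{b_a}$. Hence $\chi_2(H)\le CR^2d\log^2D$. It remains to construct $M$, with $R=1$ in the first three cases and $R=t^2$ in the last.

(a) Put $M_{uv}=\inner{\theta_u,Ae_v}$. Taking $T=\emptyset$ gives $0\le\beta_u<M_{uu}$, so we may rescale to $M_{uu}=1$. The hypothesis then places each sum in \eqref{eq:rows} in $(\beta_u-1,\beta_u]\subset(-1,1)$.

(b) Let $L=W_uA$ and let $P$ be the convex hull of the examples. By Carath\'eodory's theorem in $\R^{h+1}$, each $x\in P$ shares the pair $(Lx,x_u)$ with a convex combination of at most $h+2$ examples. So the hypothesis holds on all of $P$, and $|y_u|\le1/2$ for every $y\in(P-P)\cap\ker L$. By \eqref{eq:dual}, some $\theta$ has $|\inner{\theta,Ly}-y_u|\le1/2$ on $P-P\supset P$. Take $\theta^\top W_uA$ as row $u$ of $M$.

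(c) Markov's inequality states that a polynomial $g$ of degree at most $t$ has $|g'(0)|\le2t^2\max_{[0,1]}|g|$. Applied to $g(\rho)=F_u(\rho Ax)-\rho x_u$, it gives $|\inner{\nabla F_u(0),Ax}-x_u|\le1/2$. Take $\nabla F_u(0)^\top A$ as row $u$.

(d) Put $M_{uv}=\inner{\theta_u,\phi(e_v)-\phi(0)}$, so that $M_{uu}\ge1/2$. Given $u\notin T\in H$, let $T_\rho$ retain each element of $T$ independently with probability $\rho$. Then $g(\rho)=\E\inner{\theta_u,\phi(\one_{T_\rho})}$ is a polynomial of degree at most $t$, bounded by $1/4$ in absolute value on $[0,1]$, with $g'(0)=\sum_{v\in T}M_{uv}$. Markov's inequality gives \eqref{eq:rows}.
\end{proof}

The hashed sketch of Lemma~\ref{lem:upper} meets each requirement, with load $1/5$ in (a), (b) and (d) and load $1/(4t^2)$ in (c). For fixed $t$, all four bounds are therefore tight up to logarithms.

\section{Discussion}

Our guarantees are uniform over a data family, and this matters. Suppose $H$ has only $N$ maximal sets, each of size at most $\eta$. By the Chernoff bound, a random coloring with $\lceil\eta/\log(2N\eta)\rceil$ colors puts $O(\log(2N\eta))$ features of each set in each color. Thus $\chi_2(H)=O(\eta\log(2N\eta))$, and a fixed list of polynomially many examples is served almost optimally without consulting its graph. Knowing the graph pays off polynomially when the sketch must handle all recombinations of features that have been seen together, including those chosen by someone who knows the sketch.

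Second, the results are asymptotic. The factor $\log D$ in the upper bound is needed for all $\eta$-sparse vectors with $\eta$ fixed \cite{gkp}, but we do not claim that $\log^2D$ in the lower bound is sharp. At the size of current benchmarks, these factors can exceed the gap between $\eta$ and $\eta^2$.

Third, some restriction on non-linear models is necessary. All $\eta$-sparse vectors are determined by $2\eta$ generic measurements, so an unrestricted decoder defeats any bound of order $\eta^2$. This is why Thm.~\ref{thm:nonlinear}(b) asks for accuracy on mixtures of examples. Likewise, part (a) asks the classifier to detect $u$ even when it forms a new co-occurrence.

\section{Conclusion}

For $\ell_1$-bounded models, the best linear representation of any data family is, up to logarithmic factors, a truncation followed by a coloring and a hash. On binary data, the right objective is the sum of squared clique numbers of the colors. Two questions remain. For $1<p<2$, Cor.~\ref{cor:lp} compares only against sketches whose weights transfer linearly. Also, although any given sketch can be rounded efficiently (Appendix~\ref{sec:notes}), we give no efficient way to find a near-optimal coloring from the graph alone.

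\section*{Broader Impact}

This work is theoretical. It shows that a dense table of stored embeddings can, for linear prediction, be replaced by color labels and hash functions at a polylogarithmic cost in dimension. This may reduce memory use. It does not address what the resulting models are used for.

\appendix

\section{Separating Examples}\label{sec:examples}

Suppose the features are divided into $\eta$ fields and each example has at most one feature per field. Cor.~\ref{cor:graph} gives a $(1,1/5)$-accurate sketch of dimension $O(\eta\log D)$. We show that a sketch chosen without knowing the fields needs quadratic dimension.

\begin{proposition}\label{prop:oblivious}
Fix $A\in\R^{d\times D}$ with $1\le d\le\eta^2/3$ and $D\ge\eta^6$. Assign the features independently and uniformly to $\eta$ fields. The probability that $A$ is $(1,1/5)$-accurate on the resulting family tends to zero as $\eta\to\infty$, uniformly in $A$ and $D$.
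\end{proposition}

\begin{proof}
Consider the sets $\{v:\inner{\theta,Ae_v}\ge\beta\}\setminus\{u\}$ that have at least $D/(32d\Lambda)$ elements. They depend only on $A$, and by Sauer's lemma there are at most $(D+1)^{d+2}$ of them. The probability that one of them misses some field is at most
\[
\eta\,(D+1)^{d+2}\exp\big(-D/(32d\Lambda\eta)\big).
\]
This tends to zero, because $d^2\Lambda\eta=O(\eta^5\log\eta)$ and $D\ge\eta^6$.

Suppose each such set meets every field and $A$ is accurate. Form $M=BA$ as in Thm.~\ref{thm:main}, so that $M_{uu}\ge4/5$. Lemma~\ref{lem:row} with $U=V$ gives a row $u$ with at least $D/(16d\Lambda)$ off-diagonal entries of magnitude at least $1/(8\sqrt d)$. Those with the more common sign form one of the sets above. Choose a feature of this set from each field. The resulting example omits $u$, yet the readout of $u$ has magnitude at least $\eta/(8\sqrt d)\ge\sqrt3/8>1/5$, a contradiction.
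\end{proof}

We now construct the last row of Tab.~\ref{tab:examples}. Fix $0<\delta<1$ and a triangle-free graph $\Gamma$ on $n$ vertices with no independent set larger than $\delta n$ \cite{erdos}. Let $F_0$ be a single vertex. Obtain $F_j$ by replacing each vertex of $\Gamma$ with a copy of $F_{j-1}$ and completely joining adjacent copies. Let $G$ consist of $m$ copies of $F_j$, completely joined to each other, and put $s=2^j$.

\begin{proposition}
The graph $G$ has $mn^j$ vertices and satisfies
\[
\omega(G)=ms,\qquad\chi(G)\ge m\delta^{-j},\qquad ms^2(1+4\delta)^{-j}\le\chi_2(G)\le ms^2 .
\]
\end{proposition}

\begin{proof}
By induction, $F_j$ has clique number $2^j$ and its independent sets have density at most $\delta^j$. This gives the first two claims. Using one color per copy of $F_j$ gives $\chi_2(G)\le ms^2$.

We claim that every set $S$ of vertices of $F_j$ has density at most $(1/4+\delta)^j\omega(S)^2$. This is clear for $j=0$. For $j\ge1$, let $\omega_i$ be the clique number of $S$ within the $i$-th copy of $F_{j-1}$. The indices with $\omega_i>\omega(S)/2$ are independent in $\Gamma$, so there are at most $\delta n$ of them. Hence the average of $\omega_i^2$ is at most $(1/4+\delta)\omega(S)^2$, and the claim follows by induction.

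Summing over the colors of any partition gives $\chi_2(F_j)\ge(1/4+\delta)^{-j}=s^2(1+4\delta)^{-j}$. In $G$, the clique number of a color is the sum of its clique numbers in the $m$ copies. The square of this sum is at least the sum of the squares, so $\chi_2(G)\ge m\chi_2(F_j)$.
\end{proof}

Taking $m=s$, $\eta=s^2$ and $\delta$ small gives the table entry. Other choices of $m$ approach every exponent between $1$ and $2$.

\section{Additional Practical Notes}\label{sec:notes}

The rounding in Thm.~\ref{thm:round} never needs to form the $D\times D$ matrix $BA$. Its diagonal, or any one row, takes $O(Dd)$ arithmetic operations to compute. By Lemma~\ref{lem:row}, a uniformly random row of $U$ yields a color with probability at least $1/(8d)$. There are $O(d\log^2D)$ colors. The expected run time is therefore $O(Dd^3\log^2D)$, which is nearly linear in the number of features.

\end{document}
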